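# Strong Vector Variational-Like Inequalities and the Countable Chain Condition

Claude

*Autonomous unpublished manuscript*

Let $X$ be a reflexive Banach space and let $Y$ be a Banach lattice whose positive cone has nonempty interior. We prove that the strong vector variational inequality is solvable for every monotone hemicontinuous operator on every nonempty bounded closed convex subset of $X$ if and only if $X$ is separable or $Y$ satisfies the countable chain condition. For these operators and spaces, this decides the existence problem raised by Chen and Hou. The same condition characterizes solvability of the generalized strong vector variational-like inequality of Ceng, Lin, and Yao, when the data are continuous, the convex term has separable range, and the individual criteria, possibly infinitely many, are only pseudomonotone. Under a pointwise separability assumption, both existence theorems hold for arbitrary closed convex pointed cones and weakly compact convex sets. Neither requires a strictly positive functional.

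## 1. Introduction and preliminaries

Vector variational inequalities go back to Giannessi [11]. They have a weak form, which forbids a strict improvement of all criteria at once, and a strong form, which forbids any Pareto improvement. The existence theorem of Hartman and Stampacchia [13] was carried over to the weak form by Chen and Yang [5] and Chen [3]. In 2000, Chen and Hou [4] singled out existence for the strong form as an open problem.

Throughout, $X$ and $Y$ are real Banach spaces, $K\subseteq X$ is nonempty, closed, and convex, and $C\subseteq Y$ is a closed convex pointed cone. We write $u\le_C v$ if $v-u\in C$, and $u\le_{C\setminus\{0\}}v$ if $v-u\in C\setminus\{0\}$. Topological terms refer to the norm unless stated otherwise. Let $C^*$ be the set of $\varphi\in Y^*$ that are nonnegative on $C$. By separation, $u\in C$ if and only if $\varphi(u)\ge0$ for all $\varphi\in C^*$. A functional is *strictly positive* if it is positive on $C\setminus\{0\}$.

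Let $L(X,Y)$ be the space of bounded linear operators. Consider a multifunction $T:K\to2^{L(X,Y)}$ with nonempty values and mappings $A:L(X,Y)\to L(X,Y)$, $\eta:K\times K\to X$, and $h:K\to Y$. Put
$$f_s(x,y)=\langle As,\eta(y,x)\rangle+h(y)-h(x),\qquad s\in L(X,Y),\ x,y\in K. \tag{1.1}$$

**Definition 1.1** [2]. The generalized strong vector variational-like inequality (*GSVVLI*) asks for $x^*\in K$ and $s^*\in Tx^*$ such that
$$f_{s^*}(x^*,y)\not\le_{C\setminus\{0\}}0,\qquad\forall y\in K. \tag{1.2}$$
When $T$ is single-valued, $A$ is the identity, $\eta(y,x)=y-x$, and $h=0$, this is the strong vector variational inequality (*SVVI*):
$$\langle Tx^*,y-x^*\rangle\not\le_{C\setminus\{0\}}0,\qquad\forall y\in K. \tag{1.3}$$

**Definition 1.2.** A mapping $T:K\to L(X,Y)$ is *monotone* if $\langle Ty-Tx,y-x\rangle\in C$ for all $x,y\in K$. It is *hemicontinuous* if $\langle T(x+\tau(y-x)),y-x\rangle\to\langle Tx,y-x\rangle$ as $\tau\to0^+$ for all $x,y\in K$. A mapping $h:K\to Y$ is *convex* if $\varphi\circ h$ is convex for every $\varphi\in C^*$, that is, if it is convex with respect to $\le_C$.

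Fang and Huang obtained the following partial answer to the question of Chen and Hou.

**Theorem 1.3** [9]. *Let $X$ be reflexive, $K$ bounded, and $\operatorname{int}C\neq\emptyset$. The SVVI is solvable if $T$ is hemicontinuous and*
$$\langle Tx,y-x\rangle\not\le_{C\setminus\{0\}}0\ \Longrightarrow\ \langle Ty,y-x\rangle\in C,\qquad\forall x,y\in K. \tag{1.4}$$

Ceng, Lin, and Yao [2, Theorem 3.3] proved a counterpart for the *GSVVLI*. There $T$ is compact-valued and uniformly continuous in the Hausdorff metric, and $h$ and $\eta(\cdot,y)$ are weak-to-norm continuous.

Condition (1.4) is very restrictive. Applied along a segment, it forces $\langle Tx,y-x\rangle\in C\cup(-C)$ for all $x,y\in K$, so the criteria never conflict. Even constant operators usually violate it.

Two other approaches are known. One assumes, directly or through a semicontinuity condition, that the sets of $x$ dominated by a given $y$ are open [2, 9, 15]. The other solves the scalar inequality for $\varphi\circ T$, where $\varphi$ is strictly positive; see, for example, [12]. This settles the monotone case when such a $\varphi$ exists. It does not apply to other cones. Nor does it cover operators whose components are merely pseudomonotone in the sense of Karamardian [14], since that property is not preserved by sums. The next definition is designed for both situations.

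**Definition 1.4.** A functional $\varphi\in C^*$ is a *pseudomonotone criterion* if
$$\varphi(f_s(x,y))\ge0\ \Longrightarrow\ \varphi(f_t(x,y))\ge0,\qquad\forall x,y\in K,\ s\in Tx,\ t\in Ty. \tag{1.5}$$
We call $T$ *criterionwise pseudomonotone* (with respect to $A$, $\eta$, and $h$) if for every $c\in C\setminus\{0\}$ there is a pseudomonotone criterion $\varphi$ with $\varphi(c)>0$.

Every monotone *SVVI* has this property. So does a problem in $Y=\ell^p$ or $Y=C(S)$, with the usual order, whose coordinates are all pseudomonotone. It is enough that one strictly positive functional satisfy (1.5). Hence (1.4) and its set-valued version in [2] are included whenever a strictly positive functional exists.

For the *GSVVLI* we use the following assumptions, which are weaker than the corresponding ones in [2, Theorem 3.3].

- **(H1)** $A$ is continuous. The multifunction $T$ is compact-valued and lower semicontinuous, that is, $\operatorname{dist}(s,Ty)\to0$ as $y\to x$ whenever $s\in Tx$.
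- **(H2)** $\eta(x,z)=\eta(x,y)+\eta(y,z)$ for all $x,y,z\in K$, and each $\eta(\cdot,y)$ is affine and continuous.
- **(H3)** $h$ is convex and continuous.

**Definition 1.5.** A Banach lattice satisfies the *countable chain condition* if every family of pairwise disjoint nonzero positive elements is countable.

This holds for $\ell^\infty$, for $L^\infty(\mu)$ with $\mu$ $\sigma$-finite, and for $C([0,1]^\Delta)$ with $\Delta$ arbitrary. It fails for $\ell^\infty/c_0$. Our main result is the following.

**Theorem 1.6.** *Let $X$ be reflexive and let $Y$ be a Banach lattice whose positive cone $C$ has nonempty interior. The following are equivalent, where $K$ ranges over all nonempty bounded closed convex subsets of $X$.*

1. *$X$ is separable or $Y$ satisfies the countable chain condition.*
2. *The GSVVLI is solvable whenever* (H1)–(H3) *hold, $h(K)$ is separable, and $T$ is criterionwise pseudomonotone.*
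3. *The SVVI is solvable whenever $T$ is monotone and hemicontinuous.*
4. *The SVVI is solvable whenever $T$ is the derivative of a continuously differentiable convex mapping $X\to Y$.*

Sections 2 and 3 contain the existence theorems, which need no lattice structure, interior points, or reflexivity. The main step replaces countably many pseudomonotone criteria by bounded convex functions that can be added. A separable reduction then removes the countability. Section 4 proves necessity. It also shows that Definition 1.4 cannot be replaced by pseudomonotonicity with respect to the order of $Y$. For cones that are not lattice cones, we obtain sufficient conditions only.

## 2. Solvability of the *GSVVLI* with pseudomonotone criteria

The fixed point tool in this section is the following classical result.

**Lemma 2.1** (Ky Fan's inequality [8]). *Let $K$ be weakly compact and let $G:K\times K\to\mathbb R$. Suppose that each $G(\cdot,y)$ is weakly upper semicontinuous, each $G(x,\cdot)$ is convex, and $G(x,x)\ge0$ for all $x\in K$. Then some $x^*\in K$ satisfies $G(x^*,y)\ge0$ for all $y\in K$.*

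In the next lemma, $M_i(x)$ should be read as the set of points preferred to $x$ by criterion $i$. Assumptions (a) and (b) are familiar from maximal element theorems for one nontransitive preference [21]. The conclusion is Pareto optimality for countably many preferences at once.

**Lemma 2.2.** *Let $K$ be weakly compact and separable, and let $I$ be countable. For $i\in I$ and $x\in K$, let $M_i(x)$ be a possibly empty subset of $K$. Assume that*

(a) *$\{(x,y):y\in M_i(x)\}$ is open in $(K,\text{weak})\times(K,\text{norm})$ for each $i$;*

(b) *$x\notin\operatorname{co}M_i(x)$ for all $i$ and $x$.*

*Then there is $x^*\in K$ with the following property. Let $\psi_i:K\to\mathbb R$, $i\in I$, be any convex functions such that*

(c) *$\psi_i(x^*)=0$ and $\psi_i<0$ on $M_i(x^*)$;*

(d) *if $\psi_i(y)<0$, then $x^*+\tau(y-x^*)\in M_i(x^*)$ for all sufficiently small $\tau>0$.*

*Then no $y\in K$ satisfies $\psi_i(y)\le0$ for all $i$ and $\psi_j(y)<0$ for some $j$.*

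*Proof.* If all the sets $M_i(x)$ are empty, any point works by (d). Assume otherwise.

*Step 1: a countable covering.* Let $y\in M_i(x)$. By (a), there are a relatively weakly open set $U\ni x$ and $r>0$ such that $M_i(x')$ contains all points of $K$ within distance $2r$ of $y$, for every $x'\in U$. Let $B=\{z\in K:\|z-y\|<r\}$ and choose $\theta\in(0,1)$ with $\theta\operatorname{diam}K\le r$.

The weak topology of $K$ is metrizable, so the product in (a) is separable and metrizable. Countably many of the sets $U\times B$ therefore cover the graph of each $M_i$. Allowing repetitions, we obtain a sequence $(i_n,U_n,B_n,\theta_n)_{n\ge1}$, with each $B_n$ nonempty and convex, such that
$$(1-\sigma)B_n+\sigma K\subseteq M_{i_n}(x),\qquad\forall x\in U_n,\ 0\le\sigma\le\theta_n, \tag{2.1}$$
$$y\in M_i(x)\ \Longrightarrow\ (x,y)\in U_n\times B_n\ \text{ for some }n. \tag{2.2}$$
By metrizability, there are weakly continuous functions $w_n:K\to[0,2^{-n}]$ that are positive exactly on $U_n$.

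*Step 2: an auxiliary inequality.* For $x\in U_n$ and $y\in K$, put
$$\kappa_n(x,y)=\begin{cases}-\theta_n,&y\in B_n,\\ 0,&y\in M_{i_n}(x)\setminus B_n,\\ 1,&y\notin M_{i_n}(x).\end{cases}$$
Let $G_n(x,\cdot)$ be the convex envelope of $\kappa_n(x,\cdot)$:
$$G_n(x,y)=\inf\sum_k\alpha_k\kappa_n(x,y_k), \tag{2.3}$$
where the infimum is over all finite convex combinations $y=\sum_k\alpha_ky_k$ of points of $K$. Then $-1\le G_n\le\kappa_n\le1$. By (a), each $\kappa_n(\cdot,y)$ is weakly upper semicontinuous on $U_n$, and hence so is each $G_n(\cdot,y)$.

We claim that $G_n(x,x)\ge0$. Given a convex combination $x=\sum_k\alpha_ky_k$, let $a$ be the total weight of the points in $B_n$, and let $b$ be that of the points outside $M_{i_n}(x)$. The sum in (2.3) equals $b-\theta_na$. If it is negative, then $a>0$ and $b/(a+b)<\theta_n$. By (2.1) and the convexity of $B_n$, the weighted mean of these two groups of points lies in $M_{i_n}(x)$. All remaining $y_k$ lie there too, contradicting (b). This proves the claim.

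Extend $w_n(x)G_n(x,y)$ by zero for $x\notin U_n$. Its absolute value is at most $w_n(x)$, so it is weakly upper semicontinuous in $x$ on all of $K$. The uniformly convergent sum of these functions satisfies the assumptions of Lemma 2.1. Thus there is $x^*\in K$ such that, with $N=\{n:x^*\in U_n\}$,
$$\sum_{n\in N}w_n(x^*)G_n(x^*,v)\ge0,\qquad\forall v\in K. \tag{2.4}$$

*Step 3: Pareto optimality.* Suppose that $\psi_i(y)\le0$ for all $i$ and $\psi_j(y)<0$. Moving $y$ toward $x^*$, we may assume by (c) and (d) that also $y\in M_j(x^*)$. By (2.2), there is $m\in N$ with $y\in B_m$.

Choose $z_n\in B_n$ for every $n$ and let $q=\sum_n2^{-n}z_n\in K$. Fix $\varepsilon\in(0,1)$. For $0<\tau\le1$ and $n\in N$, put
$$v=(1-\varepsilon)y+\varepsilon q,\qquad v_\tau=x^*+\tau(v-x^*),\qquad\gamma_n(\tau)=G_n(x^*,v_\tau).$$

Fix $n\in N$ and write $q=2^{-n}z_n+(1-2^{-n})q_n$ with $q_n\in K$. Then $v=(1-\beta)u+\beta q_n$, where
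$$\beta=\varepsilon(1-2^{-n}),\qquad u=\frac{(1-\varepsilon)y+\varepsilon2^{-n}z_n}{1-\beta}\in K.$$
Since $z_n\in M_{i_n}(x^*)$, condition (c) and convexity give $\psi_{i_n}(u)<0$. Moreover,
$$v_\tau=(1-\tau\beta)\Big[x^*+\frac{\tau(1-\beta)}{1-\tau\beta}(u-x^*)\Big]+\tau\beta q_n.$$
By (d), the point in brackets belongs to $M_{i_n}(x^*)$ for small $\tau$. Hence
$$\gamma_n(\tau)\le\tau\varepsilon\quad\text{for all sufficiently small }\tau>0, \tag{2.5}$$
where the threshold may depend on $n$.

For $0<\sigma<\tau\le1$, convexity gives
$$\gamma_n(\tau)\le\frac{1-\tau}{1-\sigma}\gamma_n(\sigma)+\frac{\tau-\sigma}{1-\sigma}\gamma_n(1).$$
Letting $\sigma\to0$ and using (2.5), we obtain $\gamma_n(\tau)\le\tau\gamma_n(1)$. Consequently, for all $\tau\in(0,1]$,
$$\gamma_n(\tau)\le\tau\quad(n\in N),\qquad\gamma_m(\tau)\le\tau\big(\varepsilon-(1-\varepsilon)\theta_m\big). \tag{2.6}$$

Let $l\ge m$, and take $\tau$ so small that (2.5) holds for all $n\in N$ with $n\le l$. Insert $v_\tau$ in (2.4) and divide by $\tau$. Using (2.6) for $n=m$ and for $n>l$, we get
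$$0\le-(1-\varepsilon)\theta_mw_m(x^*)+\varepsilon+2^{-l}.$$
The positive number $\theta_mw_m(x^*)$ depends on neither $\varepsilon$ nor $l$. Letting $l\to\infty$ and $\varepsilon\to0$ gives a contradiction. □

The next lemma produces a separable subset of $K$ that dominates all of $K$ for the relevant mappings. Its proof follows the standard closing-off method of separable reduction.

**Lemma 2.3.** *Let $K$ be weakly compact. For each $a\in K$, let $\mathcal F(a)$ be a nonempty countable family of continuous convex mappings $K\to Y$ with separable ranges. Let $\nu:K\to[0,\infty)$ be any function, and let $\Gamma\subseteq C^*$ be a nonempty set of functionals of norm at most one. Then there are nonempty countable sets $D\subseteq K$ and $\Gamma_0\subseteq\Gamma$ such that, with*
$$K_0=\overline D,\qquad\mathcal F=\bigcup_{a\in D}\mathcal F(a),\qquad Z=\overline{\operatorname{span}}\bigcup_{F\in\mathcal F}F(K),$$
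*the following hold:*

(i) *$K_0$ is convex and weakly compact, and each of its points is the limit of a sequence in $D$ on which $\nu$ is bounded;*

(ii) *for every $y\in K$ there is $y'\in K_0$ with $F(y')\le_CF(y)$ for all $F\in\mathcal F$;*

(iii) *$\sup_{\varphi\in\Gamma_0}\varphi(u)=\sup_{\varphi\in\Gamma}\varphi(u)$ for all $u\in Z$.*

*Proof.* Start with a singleton $D_0\subseteq K$. Given a countable $D_n$, choose a countable $D_{n+1}$ with $D_n\subseteq D_{n+1}\subseteq K$ and the following properties.

- It contains the midpoint of any two points of $D_n$.
- It meets every nonempty set $\{x\in K:\|x-a\|<1/k,\ \nu(x)\le l\}$ with $a\in D_n$ and $k,l\in\mathbb N$.
- For every finite list $F_1,\dots,F_k\in\bigcup_{a\in D_n}\mathcal F(a)$, its image under $(F_1,\dots,F_k)$ is dense in the image of $K$.

The last requirement can be met because there are countably many lists and each image is separable. Let $D=\bigcup_nD_n$.

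The closed set $K_0$ is midpoint convex, hence convex and weakly compact. If $x\in K_0$ and $l\ge\nu(x)$ is a positive integer, the second requirement gives $a_k\in D$ with $\|a_k-x\|<2/k$ and $\nu(a_k)\le l$. This proves (i).

Enumerate $\mathcal F$ as $F_1,F_2,\dots$. Given $y\in K$, choose $y_k\in D$ with $\|F_j(y_k)-F_j(y)\|<1/k$ for $j\le k$. Let $y'\in K_0$ be a weak cluster point of $(y_k)$. For $\varphi\in C^*$, the continuous convex function $\varphi\circ F_j$ is weakly lower semicontinuous, so $\varphi(F_j(y'))\le\varphi(F_j(y))$. This proves (ii).

Finally, $Z$ is separable, so we can choose a countable $\Gamma_0$ for which the equality in (iii) holds on a countable dense subset of $Z$. Both sides are $1$-Lipschitz in $u$, and (iii) follows. □

**Theorem 2.4.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$, and let $C$ be a closed convex pointed cone in a Banach space $Y$. Suppose that* (H1)–(H3) *hold, that $T$ is criterionwise pseudomonotone, and that*

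**(H4)** *for each $x\in K$ and $s\in Tx$, the set $\{f_s(x,y):y\in K\}$ is separable.*

*Then the GSVVLI is solvable. More precisely, there is $x^*\in K$ such that* (1.2) *holds for every $s^*\in Tx^*$.*

*Proof.* Fix $x_0\in K$ and put $g=\eta(\cdot,x_0)$. By (H2), $\eta(y,x)=g(y)-g(x)$. Thus
$$f_s(x,y)=F_s(y)-F_s(x),\qquad\text{where }F_s(y)=\langle As,g(y)\rangle+h(y).$$
Each $F_s$ is convex and continuous. The continuous affine mapping $g$ is weak-to-weak continuous, so $g(K)$ is weakly compact and bounded. By continuity of $A$,
$$F_t\to F_s\ \text{ uniformly on }K\quad\text{as }t\to s. \tag{2.7}$$

Apply Lemma 2.3 with $\nu=0$, with $\Gamma$ the set of pseudomonotone criteria of norm at most one, and with $\mathcal F(a)$ consisting of the $F_s$ for $s$ in a countable dense subset of $Ta$. If $x\in K_0$ and $s\in Tx$, then (H1) and (2.7) show that $F_s$ is a uniform limit of members of $\mathcal F$. Hence, for $y\in K$ and the point $y'$ of Lemma 2.3(ii),
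$$F_s(K)\subseteq Z,\qquad F_s(y')\le_CF_s(y),\qquad\forall x\in K_0,\ s\in Tx. \tag{2.8}$$

For $\varphi\in\Gamma_0$ and $x\in K_0$, define
$$M_\varphi(x)=\{y\in K_0:\varphi(f_t(x,y))<0\text{ for some }t\in Ty\}.$$
We verify the assumptions of Lemma 2.2 on $K_0$.

For (a), suppose that $t\in Ty$ and $\varphi(f_t(x,y))=-2\delta<0$. The set
$$U=\{x_1\in K_0:\varphi(F_t(x_1))>\varphi(F_t(y))+\delta\}$$
is relatively weakly open and contains $x$. If $y_1\in K_0$ is close enough to $y$, then $\|F_t(y_1)-F_t(y)\|<\delta/3$, and some $t_1\in Ty_1$ satisfies $\sup_K\|F_{t_1}-F_t\|<\delta/3$. Then $\varphi(f_{t_1}(x_1,y_1))<0$ for all $x_1\in U$, which proves (a).

Now let $x\in K_0$ and $s\in Tx$, and put $\psi_\varphi=\varphi(f_s(x,\cdot))$. This function is convex and vanishes at $x$. By (1.5), it is negative on $M_\varphi(x)$. This gives (b), and also (c) at every point $x$.

For (d) we use Minty's device [17]. Suppose that $\psi_\varphi(y)<0$, and let $y_\tau=x+\tau(y-x)$. Choose $t_\tau\in Ty_\tau$ with $t_\tau\to s$ as $\tau\to0^+$. By convexity and (2.7),
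$$\varphi(f_{t_\tau}(x,y_\tau))\le\tau\,\varphi(f_{t_\tau}(x,y))<0$$
for small $\tau>0$. Thus (d) also holds at every point.

Let $x^*\in K_0$ be given by Lemma 2.2, and let $s\in Tx^*$. Suppose that $f_s(x^*,y)\le_{C\setminus\{0\}}0$ for some $y\in K$. By (2.8) and pointedness, $c=-f_s(x^*,y')$ belongs to $Z\cap(C\setminus\{0\})$. Thus $\varphi(c)\ge0$ for all $\varphi\in\Gamma_0$. Definition 1.4 and Lemma 2.3(iii) give $\varphi(c)>0$ for at least one $\varphi\in\Gamma_0$. Since $\psi_\varphi(y')=-\varphi(c)$, this contradicts Lemma 2.2. □

**Corollary 2.5.** *In Theorem 2.4,* (H4) *may be replaced by any one of the following:*

(i) *$K$ or $Y$ is separable;*

(ii) *$h$ and each $\eta(\cdot,y)$ are weak-to-norm continuous;*

(iii) *$h(K)$ and all weakly compact subsets of $Y$ are separable;*

(iv) *there is a sequence $(\varphi_n)$ of pseudomonotone criteria such that every $c\in C\setminus\{0\}$ has $\varphi_n(c)>0$ for some $n$.*

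*Proof.* Each of (i)–(iii) implies (H4). For (i), use the continuity of $F_s$. Under (ii), $F_s(K)$ is compact. Under (iii), it lies in the sum of $h(K)$ and the weakly compact set $(As)(g(K))$.

For (iv), assume that $\|\varphi_n\|\le1$ and define $P:Y\to\ell^2$ by $Pu=(2^{-n}\varphi_n(u))_n$. Apply (i) in $\ell^2$, ordered by $\ell^2_+$, to the multifunction $x\mapsto\{P\circ As:s\in Tx\}$, with the identity in place of $A$ and $P\circ h$ in place of $h$. The coordinate functionals are pseudomonotone criteria. The conclusion follows because $P$ maps $C\setminus\{0\}$ into $\ell^2_+\setminus\{0\}$. □

Unbounded sets can be handled by truncation, as in [2, Theorem 3.4].

**Theorem 2.6.** *Let $X$ be reflexive and let $K$ be closed and convex with $0\in K$. Suppose that* (H1)–(H4) *hold and that $T$ is criterionwise pseudomonotone. Assume that, for some $r>0$, we have $f_t(0,y)\in C$ whenever $y\in K$, $\|y\|=r$, and $t\in Ty$. Then the conclusion of Theorem 2.4 holds.*

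*Proof.* Take $x^*$ from Theorem 2.4 for $K_r=\{x\in K:\|x\|\le r\}$, and let $s\in Tx^*$. Put $z=x^*$ if $\|x^*\|<r$, and $z=0$ otherwise. In both cases $\|z\|<r$ and $f_s(x^*,z)\le_C0$. If $f_s(x^*,y)\le_{C\setminus\{0\}}0$ for some $y\in K$, convexity gives the same relation with $z+\tau(y-z)$ in place of $y$, for $0<\tau<1$. This point lies in $K_r$ for small $\tau$, a contradiction. □

## 3. Solvability of the *SVVI* with monotonicity

For monotone operators, continuity can be weakened to hemicontinuity. We use the following form of the classical scalar theorem; compare [13].

**Lemma 3.1.** *Let $K$ be weakly compact and let $V:K\to X^*$ be monotone and hemicontinuous. Then some $x\in K$ satisfies $\langle Vx,z-x\rangle\ge0$ for all $z\in K$.*

Indeed, the sets $\{x\in K:\langle Vz,z-x\rangle\ge0\}$, $z\in K$, are weakly compact and form a KKM family by monotonicity. Fan's lemma [7] gives a common point $x$. One then replaces $z$ by $x+\tau(z-x)$ and lets $\tau\to0^+$.

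**Theorem 3.2.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$, and let $C$ be a closed convex pointed cone in a Banach space $Y$. Let $T:K\to L(X,Y)$ be monotone and hemicontinuous. If $(Tx)(K)$ is separable for each $x\in K$, then the SVVI is solvable.*

*Proof.* Apply Lemma 2.3 with
$$\mathcal F(a)=\{(Ta)|_K\},\qquad\nu(a)=\|Ta\|,\qquad\Gamma=\{\varphi\in C^*:\|\varphi\|\le1\}.$$
Write $\Gamma_0=\{\varphi_1,\varphi_2,\dots\}$ and put
$$p(u)=\sup_{\varphi\in\Gamma}\varphi(u),\qquad p_0(u)=\sup_n\varphi_n(u),\qquad\bar\varphi=\sum_n2^{-n}\varphi_n.$$
The functions $p$ and $p_0$ are $1$-Lipschitz, are nondecreasing for $\le_C$, and agree on $Z$. Also $p>0$ on $C\setminus\{0\}$. By Lemma 3.1, there is $x\in K_0$ with
$$\bar\varphi(\langle Tx,z-x\rangle)\ge0,\qquad\forall z\in K_0. \tag{3.1}$$

Suppose that $\langle Tx,y-x\rangle=-c$ for some $y\in K$ and $c\in C\setminus\{0\}$. Choose $y'\in K_0$ with
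$$\langle Ta,y'\rangle\le_C\langle Ta,y\rangle,\qquad\forall a\in D, \tag{3.2}$$
and put $b=-\langle Tx,y'-x\rangle$. Since $T$ need not be continuous, we cannot simply let $a\to x$ in (3.2). We use monotonicity twice instead.

Fix $0<\sigma<\tau<1$ and set
$$z=x+\sigma(y'-x)\in K_0,\qquad y_\tau=x+\tau(y-x),\qquad y'_\tau=x+\tau(y'-x).$$
Choose $a_k\in D$ with $a_k\to z$ and $\sup_k\|Ta_k\|<\infty$. Put $u_k=-\langle Ta_k,y'-x\rangle\in Z$. Below, $o(1)$ denotes a vector tending to zero as $k\to\infty$.

Since $a_k-x\to\sigma(y'-x)$, the inequality $\langle Tx,a_k-x\rangle\le_C\langle Ta_k,a_k-x\rangle$ gives $u_k\le_Cb+o(1)$. On the other hand, (3.2) and monotonicity give
$$-(\tau-\sigma)u_k+o(1)=\langle Ta_k,y'_\tau-a_k\rangle\le_C\langle Ta_k,y_\tau-a_k\rangle\le_C\langle Ty_\tau,y_\tau-a_k\rangle.$$
Thus, with $d=-(\tau-\sigma)^{-1}\langle Ty_\tau,y_\tau-z\rangle$,
$$d+o(1)\le_Cu_k\le_Cb+o(1).$$
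As $C$ is closed and $p(u_k)=p_0(u_k)$, it follows that $d\le_Cb$ and $p(d)\le p_0(b)$.

Let $\sigma\to0$ and then $\tau\to0$. By hemicontinuity $d\to c$, so
$$c\le_Cb,\qquad0<p(c)\le p_0(b).$$
Hence all $\varphi_n(b)$ are nonnegative and at least one is positive. Therefore $\bar\varphi(b)>0$, which contradicts (3.1) at the point $y'$. □

## 4. Solvability and the countable chain condition

We now construct unsolvable problems and prove Theorem 1.6. Two known facts are needed.

**Lemma 4.1.** *Let $Y$ be a Banach lattice whose positive cone has nonempty interior.*

(i) (Kakutani's theorem; see [16, Section 2.1].) *$Y$ is isomorphic, as a Banach lattice, to $C(S)$ for a compact Hausdorff space $S$.*

(ii) (Rosenthal [19, Theorem 4.5].) *If $Y$ satisfies the countable chain condition, equivalently if every disjoint family of nonempty open subsets of $S$ is countable, then every weakly compact subset of $Y$ is separable.*

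**Lemma 4.2** ([1, 20]; see [6, Chapter 13]). *Every reflexive Banach space $X$ has an equivalent norm that is Fréchet differentiable away from the origin. It also has a Markushevich basis, that is, a biorthogonal system $(x_\gamma,x_\gamma^*)_{\gamma\in\Delta}$ such that the $x_\gamma$ span a dense subspace and the $x_\gamma^*$ separate points.*

The next construction uses the phenomenon behind convex sets that consist entirely of support points, studied by Rolewicz [18]: each functional involves only countably many coordinates.

**Theorem 4.3.** *Let $X$ be reflexive and nonseparable. Let $Y$ be a Banach lattice whose positive cone has nonempty interior and which fails the countable chain condition. Then there is a continuously differentiable convex mapping $\Phi:X\to Y$ such that the SVVI for $T=\Phi'$ has no solution on the closed unit ball of an equivalent norm on $X$.*

*Proof.* Identify $Y$ with $C(S)$, and give $X$ the norm of Lemma 4.2. The convex function $\frac12\|x\|^2$ is Fréchet differentiable everywhere, so its derivative $J:X\to X^*$ is continuous. Moreover, $\langle Jx,x\rangle=\|x\|^2$.

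Take a Markushevich basis normalized by $\|x_\gamma^*\|=1$. Its index set $\Delta$ is uncountable. Approximation by finite linear combinations shows that $(x_\gamma^*(x))_\gamma\in c_0(\Delta)$ for every $x\in X$. By reflexivity, the $x_\gamma^*$ span a norm dense subspace of $X^*$. Hence each element of $X^*$ vanishes on all but countably many $x_\gamma$.

Choose $\Delta_1\subseteq\Delta$ of cardinality $\aleph_1$ and pairwise disjoint nonzero functions $u_\gamma\in C(S)$, $\gamma\in\Delta_1$, with $0\le u_\gamma\le\mathbf 1$. The series
$$Lx=\sum_{\gamma\in\Delta_1}x_\gamma^*(x)u_\gamma$$
converges uniformly on $S$. It defines an operator with $\|L\|\le1$ and $Lx_\gamma=u_\gamma$ for $\gamma\in\Delta_1$. Set
$$\Phi(x)=\|x\|^2\mathbf 1-Lx,\qquad\text{so that}\qquad\langle Tx,v\rangle=2\langle Jx,v\rangle\mathbf 1-Lv. \tag{4.1}$$
Then $\Phi$ is convex and continuously differentiable.

If $\|x\|=1$, then $\langle Tx,0-x\rangle=-2\cdot\mathbf 1+Lx\le_C-\mathbf 1$, so $x$ is not a solution. If $\|x\|<1$, choose $\gamma\in\Delta_1$ with $\langle Jx,x_\gamma\rangle=0$. For small $\varepsilon>0$, the point $y=x+\varepsilon x_\gamma$ lies in the unit ball, and
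$$\langle Tx,y-x\rangle=-\varepsilon u_\gamma\le_{C\setminus\{0\}}0.$$
Again $x$ is not a solution. □

*Proof of Theorem 1.6.* Each $K$ is weakly compact. Assume (1). By Lemma 4.1(ii), either $K$ is separable or every weakly compact subset of $Y$ is separable. Corollary 2.5 gives (2). In either case every set $(Tx)(K)$ is separable, so Theorem 3.2 gives (3).

The derivative of a continuously differentiable convex mapping is continuous and monotone. Hence each of (2) and (3) implies (4). Finally, (4) implies (1) by Theorem 4.3. □

**Remark 4.4.** For uncountable $\Delta$, take $X=\ell^2(\Delta)$ with unit vectors $e_\gamma$, and $Y=\ell^\infty(\Delta)$. The construction above yields
$$\langle Tx,v\rangle=\big((2x-e_\gamma,v)\big)_{\gamma\in\Delta},$$
where $(\cdot,\cdot)$ is the inner product. This operator is affine and satisfies $\langle Ty-Tx,y-x\rangle=2\|y-x\|^2\mathbf 1$. Each $e_\gamma/2$ is a weak solution on the unit ball, but there is no strong solution.

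**Remark 4.5.** Gaifman [10] constructed a Boolean algebra that satisfies the countable chain condition and has no strictly positive finitely additive measure. For its Stone space $S$, the lattice $Y=C(S)$ has no strictly positive functional. Nevertheless, statements (2)–(4) of Theorem 1.6 hold for every reflexive $X$. Thus the usual assumption of the scalarization method is not necessary.

One might try to relax (1.4) using only the order of $Y$, by one of the implications
$$\langle Tx,y-x\rangle\not\le_{C\setminus\{0\}}0\ \Longrightarrow\ \langle Ty,y-x\rangle\not\le_{C\setminus\{0\}}0, \tag{4.2}$$
$$\langle Tx,y-x\rangle\in C\ \Longrightarrow\ \langle Ty,y-x\rangle\in C. \tag{4.3}$$
Our last result shows that this fails even in separable spaces.

**Theorem 4.6.** *Let $Y$ be an infinite-dimensional Banach lattice with positive cone $C$, and let $K=\{x\in\ell^2:x\ge0,\ \|x\|\le1\}$. There is a continuous $T:K\to L(\ell^2,Y)$ that satisfies* (4.2) *and* (4.3) *for all $x,y\in K$ and for which the SVVI has no solution.*

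*Proof.* For $x\in K$ and $n\ge1$, put
$$r_n(x)=\sum_{k\ge n}(x_k+2^{-k})^2,\qquad Q_n(x)=\frac{x_n+2^{-n}}{2\,r_n(x)^{1/4}}.$$
Then $Q_n^2=(r_n-r_{n+1})/(4\sqrt{r_n})\le\frac12(\sqrt{r_n}-\sqrt{r_{n+1}})$. Consequently,
$$\sum_{k\ge n}Q_k(x)^2\le\tfrac12\sqrt{r_n(x)}\le1.$$
Thus $Q=(Q_n)_n$ maps $K$ into $K$. This tail estimate and the continuity of each $r_n$ and $Q_n$ show that $Q$ is continuous. Since $Q_n(x)/(x_n+2^{-n})\to\infty$, the vector $x-\tau(Q(x)-x)$ has a negative coordinate for every $\tau>0$. In particular, $Q(x)\ne x$. The unit vector $d(x)=(Q(x)-x)/\|Q(x)-x\|$ therefore depends continuously on $x$, and
$$x-\tau d(x)\notin K,\qquad\forall\tau>0. \tag{4.4}$$

An infinite-dimensional Banach lattice contains infinitely many pairwise disjoint positive unit vectors. Label such vectors $c,a_1,b_1,a_2,b_2,\dots$, and define $R\in L(\ell^2,Y)$ by $Rw=\sum_n2^{-n}w_n(a_n-b_n)$. By disjointness, $\alpha c+Rw\in C$ only if $\alpha\ge0$ and $w=0$. Put
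$$\langle Tx,v\rangle=-(d(x),v)\,c+R\big(v-(d(x),v)d(x)\big).$$
Then $T$ is continuous, and $\langle Tx,v\rangle\in C$ only if $v=-\tau d(x)$ for some $\tau\ge0$.

By (4.4), $\langle Tx,y-x\rangle\in C$ with $x,y\in K$ forces $y=x$. This proves (4.3). Exchanging $x$ and $y$ shows that the conclusion of (4.2) always holds. Finally,
$$\langle Tx,Q(x)-x\rangle=-\|Q(x)-x\|\,c\le_{C\setminus\{0\}}0$$
for every $x\in K$, so there is no solution. □

## References

[1] D. Amir and J. Lindenstrauss, "The structure of weakly compact sets in Banach spaces," *Annals of Mathematics*, vol. 88, pp. 35–46, 1968.

[2] L.-C. Ceng, Y.-C. Lin, and J.-C. Yao, "On generalized strong vector variational-like inequalities in Banach spaces," *Journal of Inequalities and Applications*, vol. 2007, Article ID 94092, 2007.

[3] G.-Y. Chen, "Existence of solutions for a vector variational inequality: an extension of the Hartmann–Stampacchia theorem," *Journal of Optimization Theory and Applications*, vol. 74, pp. 445–456, 1992.

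[4] G.-Y. Chen and S.-H. Hou, "Existence of solutions for vector variational inequalities," in *Vector Variational Inequalities and Vector Equilibria*, F. Giannessi, Ed., pp. 73–86, Kluwer, Dordrecht, 2000.

[5] G.-Y. Chen and X. Q. Yang, "The vector complementary problem and its equivalences with the weak minimal element in ordered spaces," *Journal of Mathematical Analysis and Applications*, vol. 153, pp. 136–158, 1990.

[6] M. Fabian, P. Habala, P. Hájek, V. Montesinos, and V. Zizler, *Banach Space Theory*, Springer, New York, 2011.

[7] K. Fan, "A generalization of Tychonoff's fixed point theorem," *Mathematische Annalen*, vol. 142, pp. 305–310, 1961.

[8] K. Fan, "A minimax inequality and applications," in *Inequalities III*, O. Shisha, Ed., pp. 103–113, Academic Press, New York, 1972.

[9] Y.-P. Fang and N.-J. Huang, "Strong vector variational inequalities in Banach spaces," *Applied Mathematics Letters*, vol. 19, pp. 362–368, 2006.

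[10] H. Gaifman, "Concerning measures on Boolean algebras," *Pacific Journal of Mathematics*, vol. 14, pp. 61–73, 1964.

[11] F. Giannessi, "Theorems of alternative, quadratic programs and complementarity problems," in *Variational Inequalities and Complementarity Problems*, pp. 151–186, Wiley, Chichester, 1980.

[12] X. H. Gong, "Efficiency and Henig efficiency for vector equilibrium problems," *Journal of Optimization Theory and Applications*, vol. 108, pp. 139–154, 2001.

[13] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, vol. 115, pp. 271–310, 1966.

[14] S. Karamardian, "Complementarity problems over cones with monotone and pseudomonotone maps," *Journal of Optimization Theory and Applications*, vol. 18, pp. 445–454, 1976.

[15] S. László, "Vector equilibrium problems on dense sets," arXiv:1502.00174, 2015.

[16] P. Meyer-Nieberg, *Banach Lattices*, Springer, Berlin, 1991.

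[17] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[18] S. Rolewicz, "On convex sets containing only points of support," *Commentationes Mathematicae*, Special Issue 1, pp. 279–281, 1978.

[19] H. P. Rosenthal, "On injective Banach spaces and the spaces $L^\infty(\mu)$ for finite measures $\mu$," *Acta Mathematica*, vol. 124, pp. 205–248, 1970.

[20] S. L. Troyanski, "On locally uniformly convex and differentiable norms in certain non-separable Banach spaces," *Studia Mathematica*, vol. 37, pp. 173–180, 1971.

[21] N. C. Yannelis and N. D. Prabhakar, "Existence of maximal elements and equilibria in linear topological spaces," *Journal of Mathematical Economics*, vol. 12, pp. 233–245, 1983.
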